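\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\xb}{\overline{x}}
\newcommand{\xt}{\widetilde{x}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}

\title{\textsf{On FISTA and Opial's Lemma:\\ the iterates need not be an Opial sequence}}
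\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is Opial with respect to a set if its distance to each point of that set converges. The recent proofs that FISTA converges weakly bypass this property. We show that the property can fail. In every infinite-dimensional Hilbert space, there is a smooth convex function for which Nesterov's accelerated gradient method lands exactly on the unique minimizer infinitely often, and returns almost to its initial distance in between. The iterates are not Opial with respect to any nonempty set. This happens for arbitrarily small step sizes. We determine all intervals over which the distance can oscillate, and the threshold on the momentum at which oscillation becomes possible. On the positive side, we characterize the Opial property of a FISTA sequence by the convergence of a rescaled energy, and we prove that the projections onto the solution set always converge strongly.
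\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 90C25, 65K05; Secondary 47H09, 47J26.}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ denotes a real Hilbert space, $\scal{\cdot}{\cdot}$ its inner product, and $\|\cdot\|$ its norm.}
\end{equation}
Arakcheev and Bauschke \cite{AB} call a sequence $(x_n)_\nnn$ in $X$ \emph{Opial with respect to} a nonempty set $C$ if $\lim_n\|x_n-c\|$ exists for every $c\in C$. This class contains the Fej\'er, Fej\'er*, and quasi-Fej\'er monotone sequences. It is named after the standard tool for proving that an algorithm converges:

\begin{fact}[Opial's Lemma]
{\rm (See \cite{Opial} and \cite[Corollary~2.3]{AB}.)}
A sequence that is Opial with respect to $C$, and has no weak cluster point outside $C$, converges weakly to a point of $C$.
\end{fact}

We ask whether this class contains the sequences produced by accelerated gradient methods. Let $f\colon X\to\RR$ be convex with a $1$-Lipschitz gradient, let $g\colon X\to\left]-\infty,+\infty\right]$ be convex, lower semicontinuous, and proper, and suppose that
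\begin{equation}
F:=f+g,\qquad C:=\argmin F\neq\varnothing,\qquad T:=\Prox_g\circ(\Id-\nabla f).
\end{equation}
We have normalized the step size to $1$, so a smaller step size corresponds to a smaller Lipschitz constant of $\nabla f$. We fix parameters $(t_n)_{n\geq1}$ with
\begin{equation}\label{e:t}
t_1=1,\qquad 1\leq t_n\to+\infty,\qquad D_n:=t_n^2-t_{n+1}^2+t_{n+1}\geq0.
\end{equation}
The \emph{FISTA sequence} \cite{BT} starting at $x_0\in X$ is defined by $y_0:=x_0$ and
\begin{equation}\label{e:fista}
(\forall n\geq1)\quad x_n:=Ty_{n-1},\qquad y_n:=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}).
\end{equation}
When $g=0$, we call it the \emph{Nesterov sequence} of $f$ \cite{Nesterov}.

\begin{fact}[Bo\c{t}--Fadili--Nguyen, Jang--Ryu]\label{f:weak}
{\rm (See \cite[Section~2.4]{BFN}, and \cite{JR} for $g=0$ in finite dimensions.)}
Every FISTA sequence converges weakly to some point $\xb\in C$.
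\end{fact}

For $t_n=1+(n-1)/(\alpha-1)$ with $\alpha>3$, this was proved a decade earlier by Chambolle and Dossal \cite{CD}; see also Attouch and Cabot \cite{AC}. Those proofs derive the Opial property from summability estimates. The proofs of Fact~\ref{f:weak} work instead with \emph{differences} of squared distances. Bauschke and Moursi \cite[Section~5]{BM}, following Salzo \cite{Salzo}, isolated the weaker property that is being used. Jang and Ryu \cite[Section~1.2]{JR} conjectured that the summability estimates can fail for $\alpha=3$ in continuous time; see also \cite{Ryu}. Their failure would not settle our question, because in finite dimensions every FISTA sequence converges and is therefore Opial.

The closest earlier work is that of Bauschke and Tung \cite{BTung}, who showed that FISTA may fail to converge strongly. In their example the norms converge \cite[Theorem~5.1(iii)]{BTung}, so the sequence is Opial with respect to the whole space by \cite[Theorem~2.13]{AB}.

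\emph{Our aim is to decide whether FISTA sequences are Opial, and to find out which properties of Opial and Fej\'er monotone sequences they share.} The answer depends on the parameters. Set $S_0:=0$ and $S_n:=t_1+\dots+t_n$. Then \eqref{e:t} gives
\begin{equation}\label{e:S}
S_n-t_n^2=\sum_{k=1}^{n-1}D_k\geq0,\qquad t_{n+1}\leq t_n+1,\qquad \sum_{n\geq1}\frac1{t_n}=+\infty.
\end{equation}

\begin{definition}[critical parameters]
The sequence $(t_n)_{n\geq1}$ is \emph{critical} if $\varlimsup_n t_n^2/S_n=1$.
\end{definition}

The classical choice $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$ of Nesterov and of Beck and Teboulle is critical, since $D_n\equiv0$. So is every choice with $t_n/n\to1/2$, such as $t_n=(n+1)/2$.

Let $(e_k)_{k\in\NN}$ be orthonormal. The sequence
\begin{equation}\label{e:toy}
(e_0,0,e_1,0,e_2,0,\ldots)
\end{equation}
appears in \cite[Example~2.15(ii)]{AB} as a weakly convergent sequence that has no Opial set. Our main result, Theorem~\ref{t:main}, shows that for all critical parameters, \eqref{e:toy} is a subsequence of a Nesterov sequence, up to errors that tend to $0$. The zeros are attained exactly, and $0$ is the only minimizer.

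The table below compares three classes of sequences, for a nonempty closed convex set $C$. Here ``yes'' means that the property always holds, and ``no'' that it can fail. The Fej\'er and Opial columns come from \cite[Proposition~2.4, Fact~3.3, and Example~3.13]{AB}.

\begin{center}\small
\begin{tabular}{@{}lcccl@{}}
\toprule
Property & Fej\'er & Opial & critical FISTA & Notes\\
\midrule
$(\|x_n-c\|)_\nnn$ converges for some $c\in C$ & yes & yes & no & Theorem~\ref{t:main}\\
a strong cluster point in $C$ is the strong limit & yes & yes & no & Theorem~\ref{t:main}\\
$(d_C(x_n))_\nnn$ converges & yes & no & no & Theorem~\ref{t:interval}\\
$(P_Cx_n)_\nnn$ converges strongly & yes & no & yes & Theorem~\ref{t:shadow}\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{s:pos} contains the positive results. Section~\ref{s:plane} develops the two tools for the counterexample, which is assembled and shown to be sharp in Section~\ref{s:main}. For notation and for standard convex analysis we rely on \cite{BC}. The words ``increasing'' and ``decreasing'' are not meant strictly.

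\section{Projections and Opial sets of FISTA sequences}\label{s:pos}

In this section, $(x_n)_\nnn$ is an arbitrary FISTA sequence. Set $z_0:=x_0$ and $z_n:=x_{n-1}+t_n(x_n-x_{n-1})$. With $v_n:=y_{n-1}-x_n$, the iteration \eqref{e:fista} yields $y_{n-1}=(1-1/t_n)x_{n-1}+z_{n-1}/t_n$ and
\begin{equation}\label{e:xz}
z_n=z_{n-1}-t_nv_n,\qquad x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac1{t_n}z_n.
\end{equation}
For $n\geq1$ and $c\in C$, we write
\[
\Delta_n:=F(x_n)-\min F,\quad
E_n(c):=t_n^2\Delta_n+\tfrac12\|z_n-c\|^2,\quad
H_n:=t_n^2\big(\Delta_n+\tfrac12\|x_n-x_{n-1}\|^2\big).
\]

\begin{fact}[Beck--Teboulle]\label{f:BT}
{\rm (See \cite[Lemma~2.3]{BT}.)}
For all $x$ and $y$ in $X$, we have
$F(Ty)+\tfrac12\|x-Ty\|^2\leq F(x)+\tfrac12\|x-y\|^2$.
\end{fact}

Apply this to $(x,y)=(c,x_0)$ and to $(x,y)=((1-1/t_{n+1})x_n+c/t_{n+1},\,y_n)$. By convexity of $F$, we obtain the classical estimate
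\begin{equation}\label{e:E}
E_{n+1}(c)+D_n\Delta_n\leq E_n(c)\leq\tfrac12\|x_0-c\|^2.
\end{equation}
Hence $(t_n^2\Delta_n)_{n\geq1}$ and $(z_n)_\nnn$ are bounded, and so is $(x_n)_\nnn$ by \eqref{e:xz}. The choice $(x,y)=(x_n,y_n)$, together with $t_{n+1}^2-(t_n-1)^2\leq4t_n$, gives
\begin{equation}\label{e:H}
H_{n+1}\leq t_{n+1}^2\Delta_n+\tfrac12(t_n-1)^2\|x_n-x_{n-1}\|^2\leq\Big(1-\frac1{t_n}\Big)^2H_n+4t_n\Delta_n.
\end{equation}
Finally, \eqref{e:S} implies that $\prod_{n\geq k}(1-1/t_n)=0$ for every $k\geq1$. Thus real sequences obey the familiar averaging principle (compare \cite[Lemma~4.1]{BM})
\begin{equation}\label{e:avg}
a_n\leq\Big(1-\frac1{t_n}\Big)a_{n-1}+\frac{b_n}{t_n}\ \text{ for all large $n$}
\quad\Rightarrow\quad\varlimsup_na_n\leq\varlimsup_nb_n.
\end{equation}

The projections of an Opial sequence need not converge even weakly \cite[Example~3.13]{AB}. Those of a FISTA sequence behave as in the Fej\'er monotone case.

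\begin{theorem}[projections onto the solution set]\label{t:shadow}
The sequence $(P_Cx_n)_\nnn$ converges strongly to the weak limit $\xb$ of $(x_n)_\nnn$.
\end{theorem}
\begin{proof}
By \eqref{e:E}, the sequence $(z_n,t_n\sqrt{2\Delta_n})_{n\geq1}$ in $X\times\RR$ is Fej\'er monotone with respect to $C\times\{0\}$. Its projections onto that set therefore converge strongly \cite[Proposition~5.7]{BC}, i.e., $P_Cz_n\to\widehat c$ for some $\widehat c\in C$. Let $C_0$ be a bounded subset of $C$ containing $\widehat c$, $\xb$, and every $P_Cx_n$. The function
\[
\chi\colon X\to\RR\colon x\mapsto\sup_{c\in C_0}\scal{x-\widehat c}{c-\widehat c}
\]
is convex and nonnegative. We have $\scal{z_n-P_Cz_n}{c-P_Cz_n}\leq0$ for all $c\in C_0$. Since $P_Cz_n\to\widehat c$ and all vectors involved are bounded, it follows that $\chi(z_n)\to0$. By \eqref{e:xz}, convexity, and \eqref{e:avg}, $\chi(x_n)\to0$. Firm nonexpansiveness of $P_C$ now gives
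\[
\|P_Cx_n-\widehat c\|^2\leq\scal{x_n-\widehat c}{P_Cx_n-\widehat c}\leq\chi(x_n)\to0.
\]
Moreover, $\|\xb-\widehat c\|^2=\lim_n\scal{x_n-\widehat c}{\xb-\widehat c}\leq\lim_n\chi(x_n)=0$.
\end{proof}

\begin{theorem}[characterization of the Opial property]\label{t:char}
The following are equivalent:
\begin{enumerate}
\item $(x_n)_\nnn$ is Opial with respect to some nonempty subset of $X$.
\item $(x_n)_\nnn$ is Opial with respect to $X$.
\item $(d_C(x_n))_\nnn$ converges.
\item $(H_n)_{n\geq1}$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
For every $x\in X$, we have $\|x_n-x\|^2-\|x_n-\xb\|^2\to\|x-\xb\|^2$. By Theorem~\ref{t:shadow}, $d_C(x_n)-\|x_n-\xb\|\to0$. So each of (i)--(iii) says that $h_n:=\frac12\|x_n-\xb\|^2$ converges.

Because $z_n=t_nx_n+(1-t_n)x_{n-1}$, we have
\[
\tfrac12\|z_n-\xb\|^2=t_nh_n+(1-t_n)h_{n-1}+\tfrac12t_n(t_n-1)\|x_n-x_{n-1}\|^2.
\]
The vectors $t_n(x_n-x_{n-1})=z_n-x_{n-1}$ are bounded, so $t_n\|x_n-x_{n-1}\|^2\to0$. With $E:=\lim_nE_n(\xb)$, we obtain
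\begin{equation}\label{e:h}
h_{n-1}+t_n(h_n-h_{n-1})=E-H_n+o(1).
\end{equation}
If $(H_n)$ converges, then so does $(h_n)$, by \eqref{e:avg} applied to $\pm h_n$.

Conversely, suppose that $h_n\to h$, and set $\Lambda:=E-h$. Fix $\eta>0$, and call $I=\{i,\dots,j\}$ a \emph{block} if $\eta\leq\sum_{n\in I}1/t_n\leq2\eta$. By \eqref{e:h}, $h_n-h_{n-1}=(\Lambda-H_n+o(1))/t_n$. Hence the mean of $H_n$ over a block, with weights $1/t_n$, tends to $\Lambda$ as the block moves to infinity. By \eqref{e:H}, there is $\gamma>0$ such that $H_{n+1}\leq H_n+\gamma/t_n$ for all $n$. Consequently,
\[
(\forall n\in I)\quad H_j-2\gamma\eta\leq H_n\leq H_i+2\gamma\eta.
\]
Since $1/t_n\to0$ and $\sum_n1/t_n=+\infty$, every large index is the first element of one block and the last element of another. Thus $\Lambda-2\gamma\eta\leq\varliminf_nH_n\leq\varlimsup_nH_n\leq\Lambda+2\gamma\eta$. Let $\eta\downarrow0$.
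\end{proof}

The next result is essentially known \cite{AC,CD}. We record it for use in Corollary~\ref{c:threshold}.

\begin{corollary}\label{c:sub}
If $\varlimsup_n(t_{n+1}-t_n)<1/2$, then $(x_n)_\nnn$ is Opial with respect to $X$.
\end{corollary}
\begin{proof}
Take $\tau\in\left]0,1/2\right[$ with $t_{n+1}\leq t_n+\tau$ eventually. Since $s\mapsto s^2-s$ increases on $\left[1,+\infty\right[$, we have $D_n\geq(1-2\tau)t_n$ eventually. By \eqref{e:E}, $\sum_nt_n\Delta_n<+\infty$. By \eqref{e:H}, $0\leq H_{n+1}\leq H_n+4t_n\Delta_n$, so $(H_n)$ converges and Theorem~\ref{t:char} applies.
\end{proof}

\section{Interpolation and excursions in a plane}\label{s:plane}

We now reverse the point of view: we choose the vectors $v_n$ in \eqref{e:xz} first, and look for $f$ afterwards. Fix $L\in\left]0,1\right]$, and set
\begin{equation}
\kappa:=\frac1L-1\geq0,\qquad \xt_n:=x_n-\kappa v_n.
\end{equation}
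On a first reading one may take $L=1$, so that $\xt_n=x_n$. The following is a variant of standard convex interpolation (see, e.g., \cite{THG}), arranged so that the minimizer is unique.

\begin{lemma}[interpolation]\label{l:interp}
Let $z_0=x_0$, and suppose that \eqref{e:xz} holds for all $n\geq1$. For $n\geq1$, let $\ell_n$ be a continuous affine function with gradient $v_n$. Suppose that:
\begin{enumerate}
\item $\ell_j(\xt_n)\leq\ell_n(\xt_n)$ for all $j,n\geq1$.
\item $\ell_n(\xt_n)>0$ if $\xt_n\neq0$, and $\ell_n(\xt_n)=0$ if $\xt_n=0$.
\item $\xt_n\weakly0$, and $\xt_n=0$ for some $n$.
\end{enumerate}
Then $(x_n)_\nnn$ is the Nesterov sequence of a convex function $f\colon X\to\RR$ with an $L$-Lipschitz gradient and with $\argmin f=\{0\}$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the supremum of all continuous affine functions $\ell$ such that $\ell(\xt_n)\leq\ell_n(\xt_n)$ for every $n$. The zero function and all $\ell_j$ qualify. Hence $\Phi$ is convex, lower semicontinuous, and nonnegative, with $\Phi(\xt_n)=\ell_n(\xt_n)$ and $v_n\in\partial\Phi(\xt_n)$. In particular, $\Phi(0)=0$.

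Let $x\neq0$. The function $\scal{x}{\cdot}-\frac12\|x\|^2$ is positive at $\xt_n$ for only finitely many $n$, and $\xt_n\neq0$ for each of them. By (ii), a small positive multiple of it qualifies. Thus $\Phi(x)>0$, and $\argmin\Phi=\{0\}$.

Let $f(y):=\min_x\big(\Phi(x)+\frac L2\|y-x\|^2\big)$ be the Moreau envelope. It is convex, $\argmin f=\{0\}$, and $\nabla f=L(\Id-\Prox_{\Phi/L})$ is $L$-Lipschitz \cite[Section~12.4]{BC}. Since $x_n+v_n=\xt_n+v_n/L$ and $v_n\in\partial\Phi(\xt_n)$, we get $\nabla f(x_n+v_n)=v_n$. By \eqref{e:xz}, the point $x_n+v_n=(1-1/t_n)x_{n-1}+z_{n-1}/t_n$ is the extrapolated point $y_{n-1}$ of \eqref{e:fista}. Therefore $x_n=y_{n-1}-\nabla f(y_{n-1})$.
\end{proof}

Suppose that $(x_m,z_m)=(\lambda u,u)$ at some time $m\in\NN$, where $\lambda\in\{0,1\}$. If $v_n=0$ for $n>m$, then \eqref{e:xz} gives $x_n=\varphi_nu$, where
\begin{equation}\label{e:phi}
\varphi_m:=\lambda,\qquad\varphi_n:=\Big(1-\frac1{t_n}\Big)\varphi_{n-1}+\frac1{t_n}.
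\end{equation}
Note that $\varphi_{m+1}>0$ and $\varphi_n\uparrow1$. So momentum alone carries the iterates towards $u$. If we add a tiny constant gradient, they eventually fall back towards $0$. For critical parameters they arrive with $z_n\approx-u$, so almost none of the energy $E_n(0)$ is lost. A short, nearly elastic bounce then turns the motion through a right angle. The next result makes this exact.

\begin{proposition}[one excursion]\label{p:exc}
Suppose that $(t_n)_{n\geq1}$ is critical. Let $0\leq m<m'$ be integers, let $\lambda\in\{0,1\}$ and $\delta>0$, let $u\in X\smallsetminus\{0\}$, and let $e$ be a unit vector orthogonal to $u$. Then there exist $N>m'$, vectors $v_{m+1},\dots,v_N\in\spn\{u,e\}$ of norm at most $\delta$, and continuous affine functions $\ell_n$ with gradients $v_n$ for $m<n<N$, such that the solution of \eqref{e:xz} with $(x_m,z_m)=(\lambda u,u)$ satisfies the following:
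\begin{enumerate}
\item $x_N=v_N=0$ and $\big\|z_N-\|u\|e\big\|\leq\delta$.
\item $\|x_n-\varphi_nu\|\leq\delta$ for $m\leq n\leq m'$, and $d_{[0,u]}(x_n)\leq\delta$ for $m\leq n\leq N$.
\item $\ell_j(\xt_n)\leq\ell_n(\xt_n)$ and $\ell_n(\xt_n)>0$ for $m<j<N$ and $m<n<N$.
\item $\ell_j<0$ on the segment $[0,z_N]$ for $m<j<N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix an integer $M\geq6$ such that
\begin{equation}\label{e:M}
M>4\kappa+1\quad\text{and}\quad(1-B_M)\|u\|<\delta,\quad\text{where}\quad B_M:=\sqrt{\frac{M-2}{M+2}}.
\end{equation}
All limits below are taken with $M$ fixed, as $N\to\infty$ along indices for which $t_N^2/S_N\to1$. All assertions are for sufficiently large such $N$. Write $t:=t_N$ and $K:=N-M$. For $K\leq n\leq N$, \eqref{e:S} gives $t-M\leq t_n\leq\sqrt{S_n}\leq\sqrt{S_N}$. Hence
\begin{equation}\label{e:tt}
t_n/t\to1\quad\text{and}\quad S_n/t^2\to1,\quad\text{uniformly for $K\leq n\leq N$.}
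\end{equation}
Until Step~4 we work in $\RR^2$, with $u$ replaced by $(1,-\sigma)$. Set $R:=S_{N-1}-S_K$, so that $R/t\to M-1$, and take
\[
v_n:=\begin{cases}
p:=(\mu,0),&\text{if $m<n\leq K$;}\\
q:=-(A,B)/R,&\text{if $K<n<N$;}\\
0,&\text{if $n=N$,}
\end{cases}
\qquad\text{where}\quad A:=\mu(S_K-S_m)-1.
\]
The numbers $\mu$, $\sigma$, and $B$ will be chosen in Step~2.

\emph{Step 1:} The fall.\\
Define $\psi_m:=0$ and $\psi_n:=(1-1/t_n)\psi_{n-1}+(S_n-S_m)/t_n$. For $m\leq n\leq K$, we have
\begin{equation}\label{e:fall}
z_n=\big(1-\mu(S_n-S_m),\,-\sigma\big),\qquad x_n=(\varphi_n-\mu\psi_n,\,-\sigma\varphi_n).
\end{equation}
Now $\psi_{m+1}/\varphi_{m+1}\leq S_{m+1}-S_m$. For $n\geq m+2$, the ratio $\psi_n/\varphi_n$ is a convex combination of $\psi_{n-1}/\varphi_{n-1}$ and $S_n-S_m$. By induction,
\begin{equation}\label{e:ratio}
(\psi_n/\varphi_n)_{n>m}\text{ is increasing, and }\ 0\leq\psi_n\leq\psi_n/\varphi_n\leq S_n-S_m.
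\end{equation}
Multiply the recursion for $\psi_n$ by $t_n^2$ and sum. This gives
\[
t_K^2\psi_K=\sum_{n=m+1}^Kt_n(S_n-S_m)-\sum_{n=m+1}^{K-1}D_n\psi_n
=\tfrac12(S_K-S_m)^2+\tfrac12\sum_{n=m+1}^Kt_n^2-\sum_{n=m+1}^{K-1}D_n\psi_n.
\]
By \eqref{e:S} and \eqref{e:ratio}, the last two sums are nonnegative and at most $S_K^{3/2}$ and $S_K(S_K-t_K^2)$, respectively. Both are $o(t^4)$ by \eqref{e:tt}. Therefore
\begin{equation}\label{e:psi}
\psi_K/t^2\to\tfrac12.
\end{equation}

\emph{Step 2:} The bounce.\\
Set $s_i:=(S_{K+i}-S_K)/R$ for $1\leq i<M$, and $s_M:=1$. Then $s_i\to i/(M-1)$ for $i<M$, and
\begin{equation}\label{e:bounce}
z_{K+i}=\big(-A(1-s_i),\,Bs_i-\sigma\big)\qquad(1\leq i\leq M).
\end{equation}
Iterating \eqref{e:xz} gives $x_N=\omega_0x_K+\sum_{i=1}^M\omega_iz_{K+i}$, where
\[
\omega_0:=\prod_{j=1}^M\Big(1-\frac1{t_{K+j}}\Big),\qquad
\omega_i:=\frac1{t_{K+i}}\prod_{j=i+1}^M\Big(1-\frac1{t_{K+j}}\Big).
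\]
We have $\omega_0\to1$, and $t\omega_i\to1$ for $i\geq1$. So $U:=\sum_{i=1}^M\omega_i(1-s_i)$ and $V:=\sum_{i=1}^M\omega_is_i$ satisfy
\[
tU\to M/2-1,\qquad tV\to M/2+1.
\]
Write $a_n$ for the first coordinate of $x_n$, so that $a_K=\varphi_K-\mu\psi_K$. We require that
\begin{equation}\label{e:req}
x_N=0\quad\text{and}\quad\scal{p-q}{x_K}=0.
\end{equation}
Since $R(p-q)=(\mu R+A,B)$, this amounts to the three equations
\[
\omega_0a_K=AU,\qquad\sigma(\omega_0\varphi_K+U+V)=BV,\qquad(\mu R+A)a_K=B\sigma\varphi_K.
\]
The first is solved by
\[
\mu:=\frac{\omega_0\varphi_K+U}{\omega_0\psi_K+U(S_K-S_m)}.
\]
From \eqref{e:psi} and $\varphi_K\to1$, we deduce in turn that
\begin{equation}\label{e:lim1}
t^2\mu\to2,\qquad A\to1,\qquad ta_K\to M/2-1,\qquad\mu R\to0.
\end{equation}
Put $\theta:=V/(\omega_0\varphi_K+U+V)$, so that $t\theta\to M/2+1$. The other two equations are solved by
\[
B:=\sqrt{\frac{(\mu R+A)a_K}{\theta\varphi_K}},\qquad\sigma:=\theta B.
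\]
Thus \eqref{e:req} holds, and
\begin{equation}\label{e:lim2}
B\to B_M,\qquad 0<\sigma\to0,\qquad R(p-q)\to(1,B_M),\qquad z_N=(0,B-\sigma)\to(0,B_M).
\end{equation}
We also have
\begin{equation}\label{e:a}
\varphi_{m+1}a_K\leq a_n\leq1\quad(m<n\leq K),\qquad a_n\geq0\quad(K<n\leq N).
\end{equation}
Indeed, in the first range, $a_n\leq\varphi_n$ and $a_n/\varphi_n\geq a_K/\varphi_K\geq a_K>0$ by \eqref{e:fall} and \eqref{e:ratio}. In the second range, $z_n$ has a nonpositive first coordinate. Hence $(1-1/t_n)a_{n-1}\geq a_n$ there, and we can argue backwards from $a_N=0$.

\emph{Step 3:} The affine functions.\\
Set $\ell^p:=\scal p\cdot$ and $\ell^q:=\scal q\cdot-\kappa\scal{p-q}p$. With $w_n:=\scal{p-q}{x_n}$, we have
\begin{equation}\label{e:diff}
(\ell^p-\ell^q)(\xt_n)=\begin{cases}
w_n,&\text{if $m<n\leq K$;}\\
w_n+\kappa\|p-q\|^2,&\text{if $K<n<N$.}
\end{cases}
\end{equation}

First let $m<n\leq K$. The quantity $Rw_n/\varphi_n=(\mu R+A)(1-\mu\psi_n/\varphi_n)-B\sigma$ is decreasing in $n$ by \eqref{e:ratio}, and it vanishes at $n=K$ by \eqref{e:req}. Hence $\ell^q(\xt_n)\leq\ell^p(\xt_n)$. Moreover, \eqref{e:a} and \eqref{e:lim1} give
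\[
\ell^p(\xt_n)=\mu(a_n-\kappa\mu)\geq\mu(\varphi_{m+1}a_K-\kappa\mu)>0.
\]

Next let $n=K+i$ with $1\leq i\leq M-1$. We have $w_K=0$ and $w_n=(1-1/t_n)w_{n-1}+\scal{p-q}{z_n}/t_n$. By \eqref{e:bounce} and \eqref{e:lim2}, $R\scal{p-q}{z_{K+i}}\to(1+B_M^2)i/(M-1)-1$. Since $1+B_M^2=2M/(M+2)$, induction on $i$ yields
\[
tRw_{K+i}\to\frac{M\,i(i+1)}{(M+2)(M-1)}-i.
\]
This limit is convex in $i$. Its values at $i=1$ and $i=M-1$ are
\[
\frac{2M}{(M+2)(M-1)}-1\quad\text{and}\quad-\frac{M-2}{M+2}.
\]
Both are at most $-1/2$ because $M\geq6$, so the limit is at most $-1/2$ for every $i$ in our range. On the other hand,
\[
tR\,\kappa\|p-q\|^2\to\frac{\kappa(1+B_M^2)}{M-1}<\frac12
\]
by \eqref{e:M}. In view of \eqref{e:diff} and \eqref{e:a}, we conclude that
\[
\ell^q(\xt_n)>\ell^p(\xt_n)=\mu(a_n+\kappa A/R)\geq0.
\]

The segment $[0,z_N]$ lies in $\{0\}\times\RR_+$. There $\ell^p=0$, and $\ell^q\leq0$ because $B>0$ and $\scal{p-q}p>0$. Now define $\ell_n:=\ell^p-\eta$ for $m<n\leq K$, and $\ell_n:=\ell^q-\eta$ for $K<n<N$. For sufficiently small $\eta>0$, both (iii) and (iv) hold.

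\emph{Step 4:} Transfer to $X$.\\
We have $p\to0$, $q\to0$, and $\|z_N-(\sigma,1)\|\to1-B_M$. For each of the finitely many $n$ with $m\leq n\leq m'$, \eqref{e:fall} gives $\|x_n-\varphi_n(1,-\sigma)\|=\mu\psi_n\to0$. For $m\leq n\leq K$, we have $a_n\in[0,1]$ and $\|x_n-a_n(1,-\sigma)\|\leq\sigma\to0$. Finally, $x_K\to0$ and the vectors \eqref{e:bounce} are bounded, so $x_{K+i}\to0$ for $1\leq i\leq M$.

Let $Q\colon\RR^2\to X$ be the linear map with $Q(1,-\sigma)=u$ and $Q(\sigma,1)=\|u\|e$. It is $\rho$ times an isometry, where $\rho=\|u\|/\sqrt{1+\sigma^2}\leq\|u\|$. Apply $Q$ to all vectors, and replace each function $\scal v\cdot-b$ by $\scal{Qv}\cdot-\rho^2b$. This preserves \eqref{e:xz}, (iii), and (iv). By the preceding paragraph and \eqref{e:M}, items (i) and (ii) and the bound $\|v_n\|\leq\delta$ hold once $N$ is large.
\end{proof}

\section{Nesterov sequences without Opial sets}\label{s:main}

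We now chain excursions together. Travelling from each basis vector to the next with summable losses is an idea familiar from Hundal's example \cite{Hundal}. Ever weaker potentials acting on separated time scales were used by Morteza \cite{Morteza} to obtain divergent planar Nesterov flows for $\alpha<3$. Here the new ingredient is Proposition~\ref{p:exc}, which lets each passage go through the minimizer.

\begin{theorem}[main result]\label{t:main}
Suppose that $(t_n)_{n\geq1}$ is critical and that $(e_k)_{k\in\NN}$ is an orthonormal sequence in $X$. Let $L\in\left]0,1\right]$ and $\varepsilon>0$. Then there exist a convex function $f\colon X\to\RR$ with an $L$-Lipschitz gradient and $\argmin f=\{0\}$, a point $x_0\in X$, and indices $m_0<n_0<m_1<n_1<\cdots$ such that the Nesterov sequence of $f$ satisfies the following:
\begin{enumerate}
\item $\|x_0\|\leq1+\varepsilon$ and $\varlimsup_n\|x_n\|=1$.
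\item $x_{m_k}-e_k\to0$, and $x_{n_k}=0$ for every $k\in\NN$.
\item $(x_n)_\nnn$ is not Opial with respect to any nonempty subset of $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\delta\in\left]0,1/2\right]$ with $1/(1-\delta)\leq1+\varepsilon$. Set $N_0:=0$ and $x_0:=z_0:=u_0:=e_0$.

\emph{Step 1:} The induction.\\
Stage $k\in\NN$ starts at time $N_k$ from $(x_{N_k},z_{N_k})=(\lambda u_k,u_k)$, where $0\neq u_k\in\spn\{e_0,\dots,e_k\}$. Here $\lambda=1$ if $k=0$, and $\lambda=0$ otherwise. The earlier stages supply numbers $\gamma_i>0$ for $i<k$, and functions $\ell_n$ that satisfy Lemma~\ref{l:interp}(ii) for $1\leq n\leq N_k$. We may therefore choose $\delta_k>0$ such that
\begin{equation}\label{e:delta}
\delta_k\leq2^{-k-1}\delta,\qquad
(2+\kappa)\delta_k<\gamma_i\quad(i<k),\qquad
\delta_k\|\xt_n\|\leq\ell_n(\xt_n)\quad(1\leq n\leq N_k).
\end{equation}
Let $(\varphi_n)$ be given by \eqref{e:phi} with $m=N_k$. Choose $m_k>N_k$ with $\varphi_{m_k}\geq1-\delta_k$, and then any $m_k'\geq m_k$. Apply Proposition~\ref{p:exc} with
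\[
(m,m',\delta,u,e)\quad\text{replaced by}\quad(N_k,m_k',\delta_k,u_k,e_{k+1}).
\]
Call the resulting final time $N_{k+1}$, and set $u_{k+1}:=z_{N_{k+1}}$ and $\ell_{N_{k+1}}:=0$. The new functions satisfy Lemma~\ref{l:interp}(ii), because $\xt_{N_{k+1}}=0$ and $\ell_n(0)<0<\ell_n(\xt_n)$ for $N_k<n<N_{k+1}$. With $r_k:=\|u_k\|$, we have
\begin{equation}\label{e:u}
\|u_{k+1}-r_ke_{k+1}\|\leq\delta_k.
\end{equation}
Thus $|r_{k+1}-r_k|\leq\delta_k$ and $|r_{k+1}-1|\leq\delta$; in particular, $u_{k+1}\neq0$.

The functions $\ell_j$ with $N_k<j<N_{k+1}$ are negative on $[0,u_{k+1}]$, and their gradients lie in $\spn\{e_0,\dots,e_{k+1}\}$. So there is $\gamma_k>0$ such that all of them are at most $-\gamma_k$ on
\[
Z_k:=[0,u_{k+1}]+\{e_0,\dots,e_{k+1}\}^\perp.
\]
This completes stage $k$.

\emph{Step 2:} Interpolation.\\
We verify that $\ell_j(\xt_n)\leq\ell_n(\xt_n)$ for all $j,n\geq1$. This is clear if $j$ or $n$ is one of the times $N_k$, because always $\ell_j(0)\leq0\leq\ell_n(\xt_n)$. So suppose that $N_i<j<N_{i+1}$ and $N_k<n<N_{k+1}$.

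If $i=k$, use Proposition~\ref{p:exc}(iii).

If $i>k$, then $\ell_j(\xt_n)\leq\ell_j(0)+\delta_i\|\xt_n\|\leq\ell_n(\xt_n)$ by \eqref{e:delta}.

If $i<k$, note that $\xt_n$ is within $(1+\kappa)\delta_k$ of $[0,u_k]$. For $k=i+1$, this segment lies in $Z_i$. For $k\geq i+2$, each of its points is within $\delta_{k-1}$ of $\RR e_k\subseteq Z_i$, by \eqref{e:u}. In both cases \eqref{e:delta} gives $d_{Z_i}(\xt_n)<\gamma_i$. Since $\ell_j$ is $1$-Lipschitz, we obtain $\ell_j(\xt_n)<0<\ell_n(\xt_n)$.

For $k\geq1$, the points $\xt_n$ of stage $k$ are within $(1+\kappa)\delta_k+\delta_{k-1}$ of $[0,2e_k]$. Hence $\xt_n\weakly0$, and Lemma~\ref{l:interp} provides $f$.

\emph{Step 3:} Normalization.\\
The numbers $r_k$ converge to some $r\geq1-\delta$. Proposition~\ref{p:exc}(ii) gives
\begin{equation}\label{e:top}
\|x_n-u_k\|\leq3\delta_k\quad(m_k\leq n\leq m_k'),\qquad
\|x_n\|\leq r_k+\delta_k\quad(N_k\leq n\leq N_{k+1}).
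\end{equation}
With \eqref{e:u}, this shows that $x_{m_k}-re_k\to0$ and $\varlimsup_n\|x_n\|=r$. Replace $f$ by $r^{-2}f(r\,\cdot)$ and $x_0$ by $x_0/r$. The gradient remains $L$-Lipschitz, and each $x_n$ is divided by $r$. Now (i) and (ii) hold with $n_k:=N_{k+1}$.

Finally, for every $c\in X$ we have $\|x_{n_k}-c\|^2=\|c\|^2$, whereas $\|x_{m_k}-c\|^2\to1+\|c\|^2$. This proves (iii).
\end{proof}

\begin{corollary}[the momentum threshold]\label{c:threshold}
Suppose that $X$ is infinite-dimensional and that $t_{n+1}-t_n\to\tau$. Then $0\leq\tau\leq1/2$, and
\[
\text{every FISTA sequence in $X$ is Opial with respect to its solution set}
\quad\Leftrightarrow\quad\tau<1/2.
\]
For $t_n=1+(n-1)/(\alpha-1)$ with $\alpha\geq3$, this happens precisely when $\alpha>3$.
\end{corollary}
\begin{proof}
We have $t_n/n\to\tau$ and $S_n/n^2\to\tau/2$. So \eqref{e:S} gives $\tau^2\leq\tau/2$, and the parameters are critical if $\tau=1/2$. Combine Corollary~\ref{c:sub} with Theorem~\ref{t:main}.
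\end{proof}

Our last theorem determines the possible ranges of the oscillation. It shows in particular that one cannot take $\varepsilon=0$ in Theorem~\ref{t:main}.

\begin{theorem}[cluster values of the distance]\label{t:interval}
Suppose that $X$ is infinite-dimensional and that $(t_n)_{n\geq1}$ is critical. Let $L\in\left]0,1\right]$ and $I\subseteq\RR$. Then the following are equivalent:
\begin{enumerate}
\item Some convex function with an $L$-Lipschitz gradient has a Nesterov sequence $x_n\weakly\xb$ that is not Opial with respect to $C$, such that $\|x_0-\xb\|=1$ and $I$ is the set of cluster points of $(\|x_n-\xb\|)_\nnn$.
\item $I=[a,b]$, where $0\leq a<b<1$.
\end{enumerate}
If {\rm(ii)} holds, then one can arrange in {\rm(i)} that $C=\{\xb\}$.
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': The sequence is bounded and $x_n-x_{n-1}\to0$, so $I$ is a compact interval $[a,b]$. By Theorem~\ref{t:char}, $a<b$. The sequence is not constant, so $v_1=\nabla f(x_0)\neq0$. The standard inequalities for a convex function with a $1$-Lipschitz gradient \cite[Theorem~18.15]{BC} give
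\[
f(x_1)\leq f(x_0)-\tfrac12\|v_1\|^2,\qquad
f(x_0)-f(\xb)\leq\scal{v_1}{x_0-\xb}-\tfrac12\|v_1\|^2.
\]
As $z_1=x_1=x_0-v_1$, it follows that $2E_1(\xb)\leq1-\|v_1\|^2$. For $n\geq1$, the point $x_n$ is a convex combination of $z_1,\dots,z_n$. Hence \eqref{e:E} yields $b^2\leq1-\|v_1\|^2<1$.

``(ii)$\Rightarrow$(i)'': Choose $J\geq1$ and positive numbers $c_1,\dots,c_J$ such that
\[
c_1^2=b^2-a^2,\qquad c_i\leq c_1\quad(1\leq i\leq J),\qquad\sum_{i=1}^Jc_i^2=b^2.
\]
Take $\varepsilon>0$ with $(1+\varepsilon)b\leq1$. We run $J$ copies of the construction in Theorem~\ref{t:main}, in cyclic order: stage $0$ of every copy, then stage $1$ of every copy, and so on.

As soon as stage $k$ of a copy is complete, we fix its $\delta_{k+1}$ and $m_{k+1}$, and we call $[m_k',m_{k+1}]$ a \emph{window} of that copy. Since $m_k'$ may be arbitrarily large, we can place each window to the right of all windows constructed before it. Thus the windows of all copies are pairwise disjoint.

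After normalization, we have functions $f_i$ with Nesterov sequences $(x_n^i)_\nnn$ such that $\varlimsup_n\|x_n^i\|=1$. Each copy vanishes at some time in each of its windows. By \eqref{e:top}, $\|x_n^i\|\to1$ as $n\to\infty$ outside the interiors of the windows of copy $i$.

The Hilbert space $X^J\times\RR$ is isometrically isomorphic to $X$. On it, set
\[
f(x^1,\dots,x^J,\xi):=\sum_{i=1}^Jc_i^2f_i(x^i/c_i)+\tfrac L2\xi^2.
\]
This function is convex, its gradient is $L$-Lipschitz, and $0$ is its only minimizer. Choose $\xi_0$ such that $x_0:=(c_1x_0^1,\dots,c_Jx_0^J,\xi_0)$ has norm $1$. The Nesterov sequence is $x_n=(c_1x_n^1,\dots,c_Jx_n^J,\xi_n)$, where $\xi_n\to0$ by Fact~\ref{f:weak}. At most one copy is in a window at any time, so
\[
a^2+o(1)=b^2-c_1^2+o(1)\leq\|x_n\|^2\leq b^2+o(1).
\]
The lower bound is approached at the zeros of the first copy in its windows. The upper bound is approached at the endpoints of the windows. Hence $I=[a,b]$.
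\end{proof}

\begin{remark}
We close with three observations.
\begin{enumerate}
\item An Opial sequence with a strong cluster point in its Opial set converges strongly \cite[Proposition~2.4]{AB}. The sequence in Theorem~\ref{t:main} equals the solution infinitely often and still does not converge strongly. Since it has no Opial set, it is neither Fej\'er* nor quasi-Fej\'er monotone with respect to any nonempty set.
\item By Fact~\ref{f:weak}, infinite dimension is necessary in Theorem~\ref{t:main}. Any finite part of the phenomenon does occur in Euclidean space. Indeed, restrict $\Phi$ to $\spn\{e_0,\dots,e_k\}$ before taking the envelope in Lemma~\ref{l:interp}. The first $k$ stages are unaffected. This gives a Nesterov sequence in $\RR^{k+1}$ that lands on the unique minimizer at $k$ times, and returns almost to its initial distance between any two of them.
\item Theorem~\ref{t:main} and Corollary~\ref{c:sub} do not cover irregular parameters that are not critical and yet satisfy $\varlimsup_n(t_{n+1}-t_n)\geq1/2$. We do not know which of these always produce Opial sequences. Theorems~\ref{t:shadow} and~\ref{t:char} do apply to them.
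\end{enumerate}
\end{remark}

\end{document}
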